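# Canonicality in Place of Context: Exact Models of Markov Sources and a Topological Limit on Byte-Pair Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model over tokens can be masked so that it generates only canonical token strings, the ones its tokenizer can output. We ask how much of the modeling this mask can take over. We study Markov sources with positive conditional probabilities, and we mark the first and last token of each text. For every alphabet size $q$ and order $k$, we construct one finite tokenizer, with a bigram canonicality test, under which every such source is *exactly* a masked unigram model. Its tokens have length $O(kq^{8k})$, and a vocabulary exponential in a power of $q$ is necessary already for $k=1$.

Byte-pair encoding (BPE, without pre-tokenization) cannot do this once $q\ge3$. For a generic first-order source, the least softmax width of an exact masked model, minimized over all merge lists, is exactly $\lceil q/2\rceil-1$. Characters require $q-1$. The lower bound holds for merge lists of every length, proper or improper, and its proof is topological.

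## 1 Introduction

A deterministic tokenizer maps each text to one token string, its *canonical* encoding. Vieira et al. (2025) showed that masking out all other token strings never lowers a model's likelihood on canonical data. They also proved that for BPE the mask is a *bigram test*: a token string is canonical exactly when its adjacent pairs are. They suggested that a masked model can spend on the text the capacity it formerly spent on the tokenizer.

The mask may be able to do more. It depends on the previous token, so it carries information from one prediction to the next. Can it carry the dependence of the *text*, so that the model needs no context at all?

This is the exact form of a question behind a leading account of why tokenization helps. Rajaraman et al. (2024, Theorem 4.1) showed that a unigram model over $V$ suitable tokens comes within a factor $1+O(1/\log V)$ of the optimal loss on a fixed positive Markov source. Their guarantee is approximate because it pays for the dependence lost at each token boundary. Longer tokens make boundaries rarer. We ask whether a mask can make them cost nothing.

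**Replacing context by canonicality.** We measure a model's use of context by the *width* of its softmax layer (Yang et al., 2018), allowing the hidden state to be any function of the context. Width zero is a unigram model. Throughout, sources have positive conditional probabilities, and the first and last tokens of a text are marked.

- **A mask can replace all context.** For every $q$ and $k$, one finite tokenizer with a bigram test makes every order-$k$ source exactly a masked unigram model (Theorem 1).
- **BPE can replace only half.** For a generic first-order source, the best BPE tokenizer without pre-tokenization needs width exactly $\lceil q/2\rceil-1$. A list of $\lfloor q^2/4\rfloor$ merges attains this, and no list does better (Theorem 2).

For generic first-order sources, the results are as follows.

| Tokenizer | Vocabulary size | Least exact width | For bytes |
|---|---|---|---|
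| Characters | $q$ | $q-1$ | 255 |
| Best BPE | $q+\lfloor q^2/4\rfloor$ suffices | $\lceil q/2\rceil-1$ | 127 |
| Theorem 1 | $\exp(q^{\Theta(1)})$ | $0$ | 0 |

We also prove the following.

- Every BPE tokenizer has $\lceil q/2\rceil$ tokens that can be concatenated freely and have distinct first letters and distinct last letters. This extends to any number of greedy passes that look one token ahead (Theorem 3).
- Under the tokenizer of Theorem 1, the unordered collection of tokens determines all $(k+1)$-gram counts of the text (Corollary 1).
- With a bigram test, width zero for a generic first-order source requires at least $q^{(q/2)^{1/3}}$ tokens (Proposition 2). Theorem 1 is therefore a result on expressivity, not a practical tokenizer.

## 2 Preliminaries

### 2.1 Markov Sources

Let $\Sigma$ be an alphabet of $q\ge2$ letters. An **order-$k$ source**, for $k\ge1$, is a language model $p$ over $\Sigma^*$ with two properties. Its next-symbol distribution over $\Sigma\cup\{\mathrm{EOS}\}$ is always strictly positive. Once $k$ letters have been generated, that distribution depends only on the last $k$.

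For $u,v\in\Sigma^k$, let $K(u,v)$ be the probability that the next $k$ letters are $v$ when the last $k$ are $u$. We write $\mathrm{pre}(x)$ and $\mathrm{suf}(x)$ for the first and last $k$ letters of a string $x$.

The **cross-difference** of an $n\times n$ matrix $M$ is the $(n-1)\times(n-1)$ matrix with entries
$$M_{ij}-M_{in}-M_{nj}+M_{nn}.$$
Adding a constant to a row or column of $M$ does not change it.

For $k=1$, put $\psi=\log K$. The source is **generic** if $(\psi(a_i,b_j))_{i,j\le n}$ has a nonsingular cross-difference for all $n\ge2$, all distinct $a_1,\dots,a_n$ and all distinct $b_1,\dots,b_n$. These determinants are nonzero polynomials in $\psi$, so almost every first-order source is generic.

### 2.2 Tokenizers

A **tokenizer** $\tau$ over a finite alphabet cuts each string into nonempty pieces drawn from a finite set. The pieces that occur are its **tokens**, and they form its vocabulary $\Delta$. A sequence of tokens is **canonical** if it is an output of $\tau$. We write $x\cdot y$ for a sequence of two tokens and $xy$ for the string it spells.

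We say that $\tau$ **has a bigram test** if every single token is canonical, and a longer sequence is canonical exactly when all its adjacent pairs are. In that case every contiguous part of a canonical sequence is canonical.

A tokenizer $\tau'$ over the alphabet $\Delta$ groups the output of $\tau$ into larger pieces. This defines a tokenizer $\tau'\circ\tau$.

**Lemma 1.** *Suppose $\tau$ and $\tau'$ have bigram tests. A sequence $x_1,\dots,x_n$ is canonical for $\tau'\circ\tau$ exactly when $\tau(x_1)\cdots\tau(x_n)$ is canonical for $\tau$ and $\tau'$ cuts it into the blocks $\tau(x_i)$. Moreover, $\tau'\circ\tau$ has a bigram test.*

Proof: See App. B.

### 2.3 Byte-Pair Encoding

A **BPE tokenizer** (Gage, 1994; Sennrich et al., 2016) is given by an ordered list of pairs of strings, called merges. It starts from single letters. It repeatedly applies the earliest applicable merge at its leftmost occurrence, until none applies.

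As in Vieira et al. (2025), the list need not be *proper*: a merge may mention a string that only a later merge creates. There is no pre-tokenization.

### 2.4 Canonicalized Models

To account exactly for how texts begin and end, we mark the first token of an encoding as **initial** and the last as **final**. Each token thus has four marked copies: plain, initial, final, and both.

A **context** is a prefix of a marked encoding. A marked token $y$ is **allowed** after a context $c$ if $c\cdot y$ is a context. EOS is allowed if $c$ is a complete encoding.

**Definition 1.** A **canonicalized model of width $d$** has next-token distributions
$$\ell(y\mid c)\ \propto\ \exp\big(b_y+\langle h(c),e_y\rangle\big)\,\mathbb 1\{y\text{ is allowed after }c\}.$$
Here $y$ ranges over marked tokens and EOS, $b_y\in\mathbb R$, $e_y\in\mathbb R^d$, and $h$ is any function into $\mathbb R^d$. The model is **exact** for $p$ if it gives the encoding of every text $\sigma$ probability $p(\sigma)$.

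This is the local canonicalization of Vieira et al. (2025), applied to a softmax model. Let $p^\star$ be the distribution of the marked encoding of a text drawn from $p$. Exactness is equivalent to $\ell(\cdot\mid c)=p^\star(\cdot\mid c)$ for every context $c$.

**Proposition 1.** *Let $p$ be an order-$k$ source. Let $\tau$ have a bigram test, and suppose every token in a canonical pair has length at least $k$. There are numbers $u(y)>0$ such that, for every context $c$ ending in a non-final token $x$,*
$$p^\star(y\mid c)\ \propto\ K\big(\mathrm{suf}(x),\mathrm{pre}(y)\big)\,u(y)\,\mathbb 1\{y\text{ is allowed after }c\}.\tag{1}$$

Proof: See App. B.

Thus, apart from the mask, context enters through a single factor. We will determine when that factor can be removed.[^1]

[^1]: For first-order sources, (1) makes explicit the fact that pair substitution preserves the Markov property (Grassberger, 2002; Benedetto et al., 2006). Avalos and Can (2026) use that fact to study BPE training.

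## 3 Exactness by Construction

### 3.1 Theoretical Guarantees

**Theorem 1.** *For all $q\ge2$ and $k\ge1$, there is a tokenizer with a bigram test and tokens of length at most $30k\,q^{8k}$ under which every order-$k$ source has an exact canonicalized model of width zero.*

Proof: See App. C.

One tokenizer serves all sources of the given order. Only the unigram weights change.

**Corollary 1.** *For this tokenizer, the multiset of marked tokens of a text determines its $(k+1)$-gram counts. Also, for each order-$k$ source, some unigram model conditioned on canonicality and on the number of tokens equals $p^\star$ conditioned on that number.*

Proof: See App. C.

**Why is the mask needed?** Consider an exact unigram model with no mask and no marks. Every letter is a token of positive weight, and no mass can go to noncanonical sequences. So every pair of letters is canonical, and $p(ab)$ factors into a function of $a$ times a function of $b$. This fails for generic first-order sources.

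### 3.2 A Tokenizer That Certifies One Bit

The factor $K$ in (1) is harmless at a boundary where the right token determines $\mathrm{suf}(x)$, or the left token determines $\mathrm{pre}(y)$. We will cut only at such boundaries. The difficulty is that one must occur within a bounded distance in *every* text.

We begin with a single bit. Give each letter $a$ of a finite alphabet a front bit $\mathrm{fr}(a)$ and a back bit $\mathrm{bk}(a)$. Let the remaining input be $a_1\cdots a_n$. Boundary $i$ lies between $a_i$ and $a_{i+1}$, and we put $l_i=\mathrm{fr}(a_{i+1})$.

Each side of a boundary announces a color. The right side uses only the next five letters:
$$\beta_i=\begin{cases}(\mathsf B,\,l_{i+4})&\text{if }l_{i+1}l_{i+2}l_{i+3}=110,\\(\mathsf F,\,l_i)&\text{otherwise.}\end{cases}$$
The left side uses only $a_1\cdots a_i$:
$$\alpha_5=(\mathsf B,\,\mathrm{bk}(a_5)),\qquad \alpha_i=(\mathsf F,\,1-z_i)\quad(6\le i\le11),$$
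where $(z_6,\dots,z_{11})=(1,1,0,\mathrm{bk}(a_5),0,0)$.

The **one-bit tokenizer** cuts at the least $i\in\{5,\dots,11\}$ with $i+5\le n$ and $\alpha_i=\beta_i$. It then continues on the rest of the input. If there is no such $i$, the remaining input is the last token.

**Lemma 2.** *The one-bit tokenizer has a bigram test and tokens of length at most 15. It has token colors $\alpha(x)$ and $\beta(y)$ that agree on every canonical pair $x\cdot y$. If the common color is $(\mathsf B,b)$, the last letter of $x$ has back bit $b$. If it is $(\mathsf F,b)$, the first letter of $y$ has front bit $b$.*

Proof: See App. C.

The left side is guessing front bits. To defeat all its guesses, the text must spell $110$ followed by $\mathrm{bk}(a_5)$. But that tells the right side of boundary 5 the back bit of $a_5$, and the two sides agree there.[^2]

[^2]: Players who arrange that their guesses cannot all fail are the idea of hat-guessing games (Butler et al., 2008). Here the two sides must also agree on who is guessing, without sharing a position counter. The marker $110$ provides that agreement.

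### 3.3 From One Bit to the Whole Context

We apply the one-bit tokenizer repeatedly. Each color records a set of candidates for $\mathrm{suf}(x)$ and a set of candidates for $\mathrm{pre}(y)$. Each round halves one of the two. After about $2k\log_2q$ rounds, every color determines one side of its boundary.

The resulting vocabulary is large, and some growth of this kind is unavoidable.

**Proposition 2.** *Suppose a tokenizer has a bigram test and admits an exact canonicalized model of width zero for a generic first-order source. Then $|\Delta|\ge q^{(q/2)^{1/3}}$.*

Proof: See App. C.

## 4 The Limit of Byte-Pair Encoding

### 4.1 Greedy Tokenizers

Our lower bound applies to a class that contains BPE.

**Definition 2.** A **sweep** is a tokenizer specified by priorities $\rho(U,W)\in\mathbb N\cup\{\infty\}$ on pairs of nonempty words, only finitely many of them finite. It keeps a stack of pieces and an active piece $U$, initially the first letter. Let $Y$ be the top of the stack and $a$ the next unread letter. A missing neighbor gives priority $\infty$. Each step is one of the following.

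1. **Push.** If $\rho(Y,U)=\rho(U,a)=\infty$, push $U$ and make $a$ the active piece. If there is no $a$, output the stack.
2. **Left merge.** Otherwise, if $\rho(Y,U)\le\rho(U,a)$, pop $Y$ and make $YU$ active.
3. **Right merge.** Otherwise, read $a$ and make $Ua$ active.

A **greedy tokenizer** is a composition of finitely many sweeps and their right-to-left mirror images. Each acts on the tokens of the previous one.

**Lemma 3.** *Every BPE tokenizer is greedy. Every greedy tokenizer has a bigram test.*

Proof: See App. D.[^3]

[^3]: For BPE, the second claim is Theorem 1 of Vieira et al. (2025), and we adapt their restriction argument. Berglund et al. (2024) construct automata for the canonical strings of proper lists.

Longest-match tokenization with a prefix-closed vocabulary containing all letters is a single sweep. This includes LZW tokenization and fixed-width chunking. The one-bit tokenizer instead inspects five letters without committing to merge them.

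### 4.2 Theoretical Guarantees

Let $r=\lceil q/2\rceil$.

**Theorem 2.** *Let $p$ be a generic first-order source.*

1. *Some proper BPE tokenizer with $\lfloor q^2/4\rfloor$ merges admits an exact canonicalized model of width $r-1$.*
2. *No greedy tokenizer admits one of smaller width. More precisely, some $\gamma>0$, depending only on $p$, has the following property. For every greedy tokenizer and every canonicalized model of width less than $r-1$, there is a token $x$, occurring non-finally in some context, such that after every context ending in a non-final $x$, the model's log-probability of some allowed token is wrong by at least $\gamma$.*

Proof: See App. D.

For $q=2$, the single merge $(0,1)$ already gives width zero. For $q\ge3$, no merge list does.

### 4.3 Tokens That Cannot Be Separated

A **clique** is a set of tokens in which every ordered pair is canonical, including pairs $x\cdot x$. Under a bigram test, every sequence over a clique is canonical. The mask therefore distinguishes nothing inside a clique.

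**Theorem 3.** *Every greedy tokenizer over $q$ letters has a clique of $r$ tokens with pairwise distinct first letters and pairwise distinct last letters.*

Proof: See App. D.

For example, if $x$ and $y$ are two such tokens, the texts $x\,x^Ny^Nx$ and $x(xy)^Nx$ have the same multiset of marked tokens. Their letter-bigram counts differ in proportion to $N-1$. So the first part of Corollary 1 fails for every BPE tokenizer when $q\ge3$.

A merge can destroy any particular clique. The proof therefore follows a continuous family of them.

**Definition 3.** A **clique field** for a tokenizer is a continuous map $z\mapsto\pi_z$ from distributions on letters to distributions on tokens. The support of $\pi_z$ must be a clique whose tokens use only letters in the support of $z$.

**Lemma 4.** *Every greedy tokenizer has a clique field.*

Proof: See App. D.

A fixed-point argument then finds a $z$ at which both the first and the last letter are well spread.[^4]

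[^4]: This step is a variant of the multilabeled Sperner lemma (Babson, 2012; Meunier and Su, 2019). Proving impossibility by showing that a class of algorithms cannot tear a simplex is a method from distributed computing (Herlihy and Shavit, 1999).

## Conclusion

With a suitable finite tokenizer, a canonicality mask carries all the dependence of a positive Markov source, and the model needs only token weights. For generic first-order sources, the best BPE tokenizer removes only half of the required softmax width. One round of merges reaches that limit. The bigram test thus holds for tokenizers that can do something no merge list can.

## References

- Avalos, R. and Can, T. Tokenization renormalization group. arXiv:2612.07659, 2026.
- Babson, E. Meunier conjecture. arXiv:1209.0102, 2012.
- Benedetto, D., Caglioti, E., and Gabrielli, D. Non-sequential recursive pair substitution: some rigorous results. *J. Stat. Mech.*, P09011, 2006.
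- Berglund, M., Martens, W., and van der Merwe, B. Constructing a BPE tokenization DFA. arXiv:2405.07671, 2024.
- Butler, S., Hajiaghayi, M. T., Kleinberg, R. D., and Leighton, T. Hat guessing games. *SIAM J. Discrete Math.*, 22(2), 2008.
- Gage, P. A new algorithm for data compression. *C Users Journal*, 12(2), 1994.
- Grassberger, P. Data compression and entropy estimates by non-sequential recursive pair substitution. arXiv:physics/0207023, 2002.
- Herlihy, M. and Shavit, N. The topological structure of asynchronous computability. *J. ACM*, 46(6), 1999.
- Jeż, A. Recompression: a simple and powerful technique for word equations. *J. ACM*, 63(1), 2016.
- Knaster, B., Kuratowski, C., and Mazurkiewicz, S. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.*, 14, 1929.
- Meunier, F. and Su, F. E. Multilabeled versions of Sperner's and Fan's lemmas and applications. *SIAM J. Appl. Algebra Geom.*, 3(3), 2019.
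- Rajaraman, N., Jiao, J., and Ramchandran, K. Toward a theory of tokenization in LLMs. arXiv:2404.08335, 2024.
- Sennrich, R., Haddow, B., and Birch, A. Neural machine translation of rare words with subword units. *ACL*, 2016.
- Vieira, T., et al. Language models over canonical byte-pair encodings. *ICML*, 2025. arXiv:2506.07956.
- Yang, Z., Dai, Z., Salakhutdinov, R., and Cohen, W. W. Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*, 2018.

## A Limitations and Future Work

**Vocabulary size.** For bytes, Proposition 2 requires more than $10^{12}$ tokens. For $k=1$, our bounds place the logarithm of the least vocabulary size between roughly $q^{1/3}$ and $q^8$. We do not know the exponent.

**Expected loss.** The error $\gamma$ in Theorem 2 is independent of the tokenizer, but the contexts in which it occurs may be rare. We prove no tokenizer-independent lower bound on average loss.

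**Other tokenizers and sources.** The lower bound does not cover regular-expression pre-tokenizers, general WordPiece, or Viterbi segmentation. We also leave open whether BPE can reach width zero for all binary sources of order $k\ge2$.

## B Proofs for Section 2 (Preliminaries)

**Proof of Lemma 1.** If $\tau'\circ\tau$ outputs $x_1,\dots,x_n$, then $\tau$ cuts at each of their boundaries. Contiguous parts of its output are canonical, so the part spelling $x_i$ is $\tau(x_i)$. This gives the stated conditions, and their sufficiency is immediate.

By the two bigram tests, the conditions hold for the whole sequence exactly when they hold for each $x_i$ and each adjacent pair. ∎

**Proof of Proposition 1.** Let $y$ be allowed after $c$, and let $\sigma$ be the string spelled by $c$. By the bigram test, the texts whose encodings begin with $c\cdot y$ are exactly the strings $\sigma yt$ with $t\in T_y$. If $y$ is final, $T_y$ contains only the empty string. Otherwise, it contains the nonempty $t$ for which $y\cdot\tau(t)$ is canonical. The set $T_y$ is nonempty and does not depend on $c$.

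Both $x$ and $y$ have length at least $k$. Let $u(y)$ be the probability that, after $\mathrm{pre}(y)$, the source generates the rest of $y$, then some $t\in T_y$, and stops. The probability that an encoding begins with $c\cdot y$ is
$$\Pr[\text{the text begins with }\sigma]\;K(\mathrm{suf}(x),\mathrm{pre}(y))\;u(y).$$
EOS is not allowed after $c$, so normalizing gives (1). For tokens never allowed after a nonempty context, $u$ is arbitrary. ∎

## C Proofs for Section 3 (Exactness by Construction)

### C.1 The One-Bit Tokenizer

**Proof of Lemma 2.** *Length.* We show that a cut exists whenever $n\ge16$. Call a boundary $i$ *special* if $l_{i+1}l_{i+2}l_{i+3}=110$. Suppose $\alpha_i\ne\beta_i$ for all $5\le i\le11$. Then every nonspecial $i\in\{6,\dots,11\}$ has $l_i=z_i$.

If $i$ is special, then $l_{i+3}=0$, so neither $i+1$ nor $i+2$ is special. A special $i\in\{6,7,8,9\}$ would therefore give
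$$z_{i+1}z_{i+2}=l_{i+1}l_{i+2}=11.$$
But $(z_7,\dots,z_{11})=(1,0,\mathrm{bk}(a_5),0,0)$ has no two adjacent ones.

Hence $6,7,8,9$ are nonspecial, and $(l_6,l_7,l_8,l_9)=(1,1,0,\mathrm{bk}(a_5))$. Boundary 5 is then special and $\beta_5=\alpha_5$, a contradiction. All tokens therefore have length at most 15.

*Bigram test.* In an output with at least two tokens, every token has length at least five. Let $|y|\ge5$. Whether the first cut of an input beginning with $xy$ falls exactly after $x$ depends only on $x$ and the first five letters of $y$.

If it does fall there, then $x$ alone is not cut, since all earlier candidates failed. The last token of an output is also not cut when given alone. So every token is canonical.

It follows that a sequence of tokens is canonical exactly when, for each adjacent pair $x\cdot y$, we have $|y|\ge5$ and the first cut of $xy$ falls after $x$. That is also the condition for the pair to be canonical.

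*Colors.* Let $\alpha(x)=\alpha_{|x|}$, computed from $x$. Let $\beta(y)$ be computed from the first five letters of $y$. Choose either arbitrarily where it is undefined. They agree on canonical pairs by construction.

Color $(\mathsf B,b)$ occurs only when $|x|=5$ and $b=\mathrm{bk}(a_5)$. Color $(\mathsf F,b)$ occurs only when $b$ is the front bit of the first letter of $y$. ∎

### C.2 Removing the Context

**Proof of Theorem 1.** We build tokenizers $\tau_0,\tau_1,\dots$ with bigram tests. Each token has a left color $\chi^-$ and a right color $\chi^+$. Each color $\chi$ carries two sets $L_\chi,R_\chi\subseteq\Sigma^k$. We maintain the following invariant: for every canonical pair $x\cdot y$, both tokens have length at least $k$, and
$$\chi^+(x)=\chi^-(y)=:\chi,\qquad \mathrm{suf}(x)\in L_\chi,\qquad \mathrm{pre}(y)\in R_\chi.\tag{2}$$

*Base case.* Let $\tau_0$ cut after each $k$ letters whenever at least $k$ letters remain. Its tokens have length at most $2k-1$. A pair $x\cdot y$ is canonical exactly when $|x|=k$ and $|y|\ge k$, and this is a bigram test. Use one color, with both sets equal to $\Sigma^k$.

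*Induction step.* Split each $L_\chi$ and each $R_\chi$ into halves numbered 0 and 1, whose sizes differ by at most one. For a token $x$ of $\tau_j$, define:

- $\mathrm{bk}(x)$ as the half of $L_{\chi^+(x)}$ containing $\mathrm{suf}(x)$;
- $\mathrm{fr}(x)$ as the half of $R_{\chi^-(x)}$ containing $\mathrm{pre}(x)$.

Use 0 where these are undefined. Let $\tau_{j+1}$ be $\tau_j$ followed by the one-bit tokenizer for these bits. It has a bigram test by Lemmas 1 and 2.

Let a new token $X$ consist of old tokens $x_1,\dots,x_t$. Give it the colors
$$\chi^-(X)=(\chi^-(x_1),\beta(X)),\qquad \chi^+(X)=(\chi^+(x_t),\alpha(X)).$$
The color $(\chi,(\mathsf B,b))$ carries half $b$ of $L_\chi$ and all of $R_\chi$. The color $(\chi,(\mathsf F,b))$ carries all of $L_\chi$ and half $b$ of $R_\chi$.

At a new canonical boundary, the two adjacent old tokens form an old canonical pair. The old invariant and Lemma 2 therefore give (2).

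*Termination.* Put $n=\lceil k\log_2q\rceil$ and $\tau=\tau_{2n-1}$. In every color, one set has been halved at least $n$ times, so it has at most one element. Token lengths are at most
$$(2k-1)\,15^{2n-1}\le30k\,(q^k)^{2\log_215}\le30k\,q^{8k}.$$

*Weights.* Let $y$ be a non-initial token and $\chi=\chi^-(y)$. Set
$$w(y)=\begin{cases}K(v,\mathrm{pre}(y))\,u(y)&\text{if }L_\chi=\{v\}\text{ and }|y|\ge k,\\u(y)&\text{otherwise.}\end{cases}$$
Consider a context ending in a non-final token $x$. Every allowed token has left color $\chi=\chi^+(x)$.

If $L_\chi$ is a singleton, the weights in (1) are $w(y)$. Otherwise, $R_\chi$ is a singleton. Then the factor $K$ is the same for all allowed tokens and cancels on normalization. In both cases,
$$p^\star(y\mid c)\propto w(y)\,\mathbb 1\{y\text{ is allowed after }c\}.$$

Give the allowed initial tokens and EOS their probabilities under $p^\star$ at the empty context. Give any remaining tokens arbitrary positive weights. Initial tokens are allowed only at the empty context, and EOS is the only choice after a final token. Thus $b_y=\log w(y)$ defines an exact model of width zero. ∎

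**Proof of Corollary 1.** In a text with several tokens, each has length at least $k$. So a $(k+1)$-gram lies inside one token, or crosses one boundary and lies inside $\mathrm{suf}(x)\mathrm{pre}(y)$.

For a color with singleton $L_\chi$, these boundary strings can be read from the non-initial tokens with left color $\chi$. For any other color that occurs, $R_\chi$ is a singleton. The strings can then be read from the non-final tokens with right color $\chi$. This proves the first claim.

Let $Z(y)$ be the total weight allowed after $y$, which depends only on the marked token $y$. The exact model gives a marked encoding $y_1\cdots y_T$ probability proportional to $\prod_tw(y_t)/Z(y_t)$. The unigram model with token probabilities proportional to $w/Z$ proves the second claim. ∎

### C.3 The Size of the Vocabulary

**Proof of Proposition 2.** Suppose all four pairs formed from $x,x'$ on the left and $y,y'$ on the right are canonical. Take $x,x'$ as initial tokens and $y,y'$ as final tokens. The model's four log-probabilities have cross-difference zero. By (1) and genericity, $x,x'$ have the same last letter or $y,y'$ have the same first letter.

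Draw a uniform string of length $n$ and fix an interior boundary. Tokenize the two sides separately. Let $x$ be the last token on the left and $y$ the first token on the right. They are independent, and the letters next to the boundary are uniform.

Let $\eta$ be the probability that $x\cdot y$ is canonical. By the bigram test, $\tau$ cuts the whole string at this boundary with probability at most $\eta$.

Take independent copies $x',y'$. Two applications of Cauchy–Schwarz show that all four pairs are canonical with probability at least $\eta^4$. That event requires $x\cdot y$ to be canonical and one of the two letter coincidences to occur. Its probability is therefore at most $2\eta/q$. Hence $\eta\le(2/q)^{1/3}$.

The expected number of tokens is at most $1+n(2/q)^{1/3}$. The encodings of length-$n$ strings form a prefix-free code over $\Delta$, so the source coding bound gives
$$n\log q\le\big(1+n(2/q)^{1/3}\big)\log|\Delta|.$$
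Letting $n\to\infty$ proves the claim. ∎

## D Proofs for Section 4 (The Limit of Byte-Pair Encoding)

### D.1 Sweeps

**Proof of Lemma 3.** Let $\tau_t$ be BPE with the first $t$ merges. It first performs the entire computation of $\tau_{t-1}$, because merge $t$ is used only when no earlier merge applies.

On the resulting tokens, run the sweep whose priorities are the positions of spelled pairs among the first $t$ merges. Throughout the sweep, no merge applies within the stack, and only merge $t$ can apply within the unread input. Hence each merge chosen by the sweep is the earliest applicable one at its leftmost occurrence. At the end, none applies. Thus $\tau_t$ is this sweep composed with $\tau_{t-1}$.

Now fix any sweep and a contiguous part of its input. Until a merge crosses an end of that part, the steps inside it are the steps taken on the part alone. Indeed, removing an outside candidate that was not chosen does not change the choice.

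It follows that single tokens and adjacent pairs of an output are canonical. Conversely, suppose all adjacent pairs of a token sequence are canonical. The first merge crossing one of its boundaries would also occur on the corresponding pair alone, which is impossible. With no crossing merge, each token is reconstructed.

So sweeps have bigram tests, as do their mirror images. Lemma 1 finishes the proof. ∎

### D.2 Clique Fields

**Proof of Lemma 4.** The identity tokenizer has the field $\pi_z=z$. If $\tau$ and $\tau'$ have bigram tests and fields $\pi$ and $\pi'$, then $z\mapsto\pi'_{\pi_z}$ is a field for $\tau'\circ\tau$. This follows from Lemma 1, because every sequence over a clique of $\tau$ is canonical. By symmetry, it suffices to treat one left-to-right sweep over a finite alphabet $A$.

The *run* of a word is the sequence of steps taken on that word alone. The *cost* of a merge is its priority, and the cost of a push is $\infty$.

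For nonempty $P\subseteq A$, a step with active piece $U$ is *$P$-safe* if its cost is at most $\rho(U,a)$ for all $a\in P$. A token is $P$-safe if all steps of its run are. Safety is preserved when $P$ shrinks. Definition 2 gives the following fact.

> $(*)$ A $P$-safe left merge or push is still taken if the next unread letter is made any letter of $P$.

*Step 1: Completion.* Suppose the run of $W$ reaches the point where all of $W$ is active, and all steps so far are $P$-safe.

If $\rho(W,a)=\infty$ for every $a\in P$, then $W$ is a $P$-safe token. Otherwise, append a letter $a\in P$ minimizing $\rho(W,a)$. Earlier steps taken with no unread input were left merges, so by $(*)$ they are unchanged. The next step is the safe right merge forming $Wa$.

Repeat. Only finitely many priorities are finite, so this ends in a $P$-safe token. We call it a *completion* of $W$.

*Step 2: Conflicts.* Let $Y$ be a $P$-safe token, and let $X$ be a token whose first letter is in $P$. On input $YX$, fact $(*)$ shows that the sweep first performs the run of $Y$ and pushes $Y$. It then follows the run of $X$, unless at some point it merges $Y$ with an active prefix $X'$ of $X$.

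If this never happens, $Y\cdot X$ is canonical. Otherwise, call the event a *conflict of size* $|YX'|$. Conflict sizes are bounded in terms of $\rho$ alone.

*Step 3: Absorption.* Suppose there is such a conflict and $X$ is also $P$-safe.

On input $YX'$, the sweep takes the same steps through the conflicting merge. The only difference is the absence of lookahead once $X'$ has been read. The affected steps are left merges, and they remain chosen without lookahead.

All these steps are $P$-safe. For the earlier steps, this is inherited from $Y$ and $X$. The conflicting merge costs at most the step that the run of $X$ would take at that point, and that step is safe.

Step 1 therefore completes $YX'$ to a $P$-safe token longer than $Y$. Its run begins with the whole run of $Y$. Every prefix that becomes active afterwards has length at least $|YX'|$.

*Step 4: Repair.* Let $S$ be a set of $P$-safe tokens with first letters in $P$, and let $Y\in S$. Start with $Y$. While the current token conflicts with some $X\in S$ on its right, apply Step 3. Length increases, so the process stops at a token $Z$. It has three properties.

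- **(a)** $Z$ is $P$-safe and has the same first letter as $Y$. It uses only letters of $P$ and of tokens in $S$.
- **(b)** $Z\cdot X$ is canonical for every $X\in S$.
- **(c)** Suppose all conflicts within $S$ have size at least $n$. Let $W$ be $P'$-safe for a set $P'$ containing the first letter of $Y$, and suppose $W\cdot Y$ is canonical. Then any conflict of $W\cdot Z$ has size greater than $n$.

Only (c) needs proof, and we may assume $Z\ne Y$. No conflict with $W$ occurs during the initial run of $Y$. At proper prefixes of $Y$, the choices are the same as on $WY$. At $Y$ itself, canonicality of $W\cdot Y$ gives $\rho(W,Y)=\infty$.

By Step 3, every later active prefix of $Z$ is at least as long as the size of the first absorbed conflict, which is at least $n$. Adding $|W|$ proves (c).

*Step 5: Continuous selection.* Given a distribution $\nu$ on a finite set, put $m=\max_i\nu(i)$. Draw $\theta$ uniformly from $(0,m/2)$, and select the set $\{i:\nu(i)>\theta\}$. Independently, draw a *leader* $i$ with probability proportional to $(\nu(i)-m/2)_+$, where $t_+=\max(t,0)$.

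The joint law of the leader and the set is continuous in $\nu$. Every possible leader belongs to every possible selected set. Every selected set lies in the support of $\nu$.

*Step 6: Iteration.* A *label* is a pair $(X,P)$ in which $X$ is a $P$-safe token. Call a distribution on labels *coherent* if the first letter of every token in its support belongs to every set $P$ in its support. Fix all choices in completion and repair as functions of their arguments.

Given a distribution $z$ on $A$, apply Step 5 to obtain a letter $a$ and a set $P$. Output the $P$-safe completion of $a$, together with $P$. The law of this label is coherent and continuous in $z$.

Given a coherent distribution, perform the following round.

1. Select a leader and a set of labels by Step 5.
2. Let $Y$ be the leader's token, $S$ the selected tokens, and $P$ the intersection of the selected letter sets.
3. Output $(Z,P)$, where $Z$ is the repair of $Y$ from Step 4.

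Coherence ensures that Step 4 applies. By (a), the new distribution is coherent. It is continuous in $z$, and its tokens and letter sets stay within the support of $z$.

Suppose all conflicts in the old support have size at least $n$. Take new tokens $Z$ and $Z'$, possibly equal, obtained from $(Y,S)$ and $(Y',S')$. The leader $Y'$ belongs to $S$, so $Z\cdot Y'$ is canonical by (b). By (c), any conflict of $Z\cdot Z'$ has size greater than $n$.

Conflict sizes are bounded. After a number of rounds independent of $z$, no conflicts remain. Dropping the sets $P$ gives a clique field. ∎

### D.3 The Topological Argument

We use two classical results.

- **The KKM lemma** (Knaster et al., 1929). Let $C_a$, for $a\in\Sigma$, be closed subsets of the simplex of distributions on $\Sigma$. Suppose every $z$ lies in some $C_a$ with $z_a>0$. Then all the $C_a$ have a common point.
- **Kőnig's theorem.** In a bipartite graph, the largest matching and the smallest vertex cover have equal size.

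**Proof of Theorem 3.** Take a clique field $\pi$. Let $f(z)$ and $g(z)$ be the distributions of the first and last letter of a token drawn from $\pi_z$. Define
$$\Phi_a(z)=\big(f_a(z)-1/r\big)_++\big(g_a(z)-1/r\big)_+.$$
This map is continuous, and $\Phi_a(z)=0$ whenever $z_a=0$. A distribution has at most $r-1$ coordinates above $1/r$. Hence $\Phi(z)$ has at most $2r-2<q$ nonzero coordinates.

Suppose $\Phi$ never vanishes. Let $C_a$ be the closed set where $\Phi_a$ is a largest coordinate of $\Phi$. These sets satisfy the hypothesis of the KKM lemma. At their common point, all $q$ coordinates of $\Phi$ are positive, a contradiction.

So some $z$ has $f_a(z),g_a(z)\le1/r$ for every $a$. Form a bipartite graph on two copies of $\Sigma$. For each token in the support of $\pi_z$, add an edge joining its first letter to its last letter.

The edges have total mass one, and each vertex meets mass at most $1/r$. Every vertex cover therefore has at least $r$ vertices. Kőnig's theorem gives a matching of size $r$, whose tokens form the required clique. ∎

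### D.4 The Exact Width

**Proof of Theorem 2.** *Lower bound.* There is nothing to prove if $r=1$. Otherwise, let $s>0$ be the least singular value occurring among the cross-differences in the definition of genericity with $n=r$. Put $\gamma=s/(4(r-1))$.

Take tokens $x_1,\dots,x_r$ from Theorem 3. Each occurs non-finally in some context, and each plain $x_j$ is allowed after every context ending in a non-final $x_i$.

Suppose that for every $i$ there is such a context $c_i$, ending in $x_i$, at which all log-probability errors are less than $\gamma$. Let $M$ and $M'$ be the cross-differences of
$$\big(\log p^\star(x_j\mid c_i)\big)_{i,j}\qquad\text{and}\qquad\big(\log\ell(x_j\mid c_i)\big)_{i,j}.$$
By (1), $M$ is the cross-difference of $(\psi(\mathrm{suf}(x_i),\mathrm{pre}(x_j)))_{i,j}$. Its least singular value is therefore at least $s$. By Definition 1,
$$M'_{ij}=\langle h(c_i)-h(c_r),\,e_{x_j}-e_{x_r}\rangle.$$
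So $M'$ has rank at most $d<r-1$, which implies $\|M-M'\|_{\mathrm{op}}\ge s$.

But every entry of $M-M'$ has absolute value less than $4\gamma$. This gives $\|M-M'\|_{\mathrm{op}}<4\gamma(r-1)=s$, a contradiction. Some $x_i$ therefore has the claimed property.

*Upper bound.* Partition $\Sigma$ into $A'=\{a_1,\dots,a_r\}$ and $A$, where $|A|=\lfloor q/2\rfloor\le r$. Use all merges in $A\times A'$, as in a round of pair compression (Jeż, 2016). Their occurrences cannot overlap, so all are merged. Thus no token boundary has a letter of $A$ on its left and a letter of $A'$ on its right.

For each letter $b$, define
$$v_b=\big(\psi(a_i,b)-\psi(a_r,b)\big)_{i<r}\in\mathbb R^{r-1}.$$
We claim that each letter $a$ has $h_a\in\mathbb R^{r-1}$ and $t_a\in\mathbb R$ such that
$$\psi(a,b)=\psi(a_r,b)+\langle h_a,v_b\rangle+t_a\tag{3}$$
for every $b$ that can follow $a$ across a token boundary.

For $a\in A'$, take $t_a=0$ and let $h_a$ be the corresponding unit vector, or zero if $a=a_r$. For $a\in A$, only $b\in A$ matters. The vectors $v_b$ with $b\in A$ are affinely independent, by genericity applied to $A$ and $|A|$ letters of $A'$ that include $a_r$. So (3) is solvable.

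For non-initial tokens, set
$$e_y=v_{\mathrm{pre}(y)},\qquad b_y=\log u(y)+\psi(a_r,\mathrm{pre}(y)).$$
For a context ending in $x$, set $h(c)=h_{\mathrm{suf}(x)}$. Equations (1) and (3) show that the next-token distribution is exact, since $t_{\mathrm{suf}(x)}$ cancels on normalization. Give initial tokens and EOS zero embeddings, and choose their biases as in Theorem 1. This is an exact model of width $r-1$. ∎

For the character tokenizer, $\Sigma$ itself is a clique, so the same rank argument gives width at least $q-1$. Taking $A'=\Sigma$ and no merges in the construction attains it.
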